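# A short proof that Local SGD converges faster for quadratic-like functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadchikov, Beznosikov and Gasnikov bounded the error of Local SGD on the sum of a quadratic function and a convex remainder. In their bound, the cost of rare communication is proportional to the smoothness constant of the remainder. We give a short, self-contained proof with smaller constants. The averaged iterate takes an unbiased SGD step on a function uniformly close to the objective, so the ordinary one-step inequality for SGD is enough, and no separate estimate of the drift between devices is needed. One argument covers convex and strongly convex objectives, with bounded or growing noise. When the noise grows quickly, the original statement needs a stepsize restriction. Ours is weaker than the one used in the original proof, and it is necessary up to a constant factor.

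## 1 Introduction

### 1.1 General Words

Local SGD saves communication by letting each device take several stochastic gradient steps before the models are averaged. The price depends on the objective. For quadratics with bounded noise variance, the guarantee does not depend on how often the devices communicate (Woodworth et al., 2020). For general smooth convex functions it does (Glasgow et al., 2022).

The manuscript of Sadchikov, Beznosikov and Gasnikov, cited below as [SBG], connects these cases through a parameter $\varepsilon\in[0,1]$ that measures the non-quadratic part of the objective. The purpose of this paper is to simplify the proof of their result.

### 1.2 Problem Formulation

We have $M$ devices that minimize $F(x)=\mathbb E_{z\sim\mathcal D}[F(x,z)]$ over $\mathbb R^d$. They run the following method, with all samples drawn independently.

**Algorithm 1** Local SGD

> **Input:** a common starting point $x_0^m=x_0$, a stepsize $\gamma>0$, integers $H,T\geqslant1$.
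>
> For $t=0,\dots,T-1$, each device $m$ draws $z_t^m\sim\mathcal D$, computes $\boldsymbol g_t^m=\nabla F(x_t^m,z_t^m)$, and sets
> $$x_{t+1}^m=\begin{cases}\frac1M\sum_{j=1}^M(x_t^j-\gamma\boldsymbol g_t^j)&\text{if } H \text{ divides } t+1,\\ x_t^m-\gamma\boldsymbol g_t^m&\text{otherwise.}\end{cases}$$

We fix a minimizer $x_*$ of $F$ and write $D=\|x_0-x_*\|$, $\bar x_t=\frac1M\sum_m x_t^m$ and $\hat x_T=\frac1T\sum_{t=1}^T\bar x_t$. The constants $\mu,L,\sigma,\rho,\varepsilon$ and the decomposition $F=Q+R$ are defined in Section 3.

### 1.3 Related Work

The usual analysis of Local SGD has two parts: a descent inequality for $\bar x_t$, and a bound on the drift of the devices away from $\bar x_t$. This scheme appears in Stich (2019), Khaled et al. (2020) and Woodworth et al. (2020), and more recently in Patel et al. (2026).

[SBG] follow the same scheme. For $\gamma\leqslant\frac1{6L}$, their main theorem (Theorem 1, $\mu>0$) and its convex counterpart (Theorem 2, $\mu=0$) assert that

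$$\mathbb E\|\bar x_T-x_*\|^2\leqslant(1-\gamma\mu)^TD^2+\frac{\gamma\sigma^2}{\mu M}+\frac{2\varepsilon\gamma^2\sigma^2L(H-1)}{\mu},\tag{1}$$

$$\mathbb E[F(\hat x_T)]-F(x_*)\leqslant\frac{2D^2}{\gamma T}+\frac{2\gamma\sigma^2}{M}+12\varepsilon\gamma^2\sigma^2L(H-1).\tag{2}$$

In (2) we have restored the factor $D^2$, which their display omits.

Their argument has eleven lemmas. It estimates $Q$ and $R$ separately, uses Young's inequality with two free parameters, solves a quadratic equation to cancel the resulting linear terms, and then bounds the drift. A later version (Sadchikov et al., 2024) keeps the separate treatment of $Q$ and $R$. These are the only earlier proofs that we know.

**Table 1:** Scope of the proofs

| Reference | Strong convexity constant used | Stepsize restriction when $\rho>0$ | Covers $\mu=0,\ \rho>0$ |
|---|---|---|---|
| [SBG] | sum of those of $Q$ and $R$ | $\gamma\leqslant\frac{\mu}{12\rho L^2}$, with further conditions | no |
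| Sadchikov et al. (2024) | sum of those of $Q$ and $R$ | $\gamma\leqslant\frac{\mu}{3\rho L^2}$, and a bound proportional to $H^{-1/2}$ | no |
| This work | that of $F$ | $\gamma\leqslant\frac1{9\rho L}$ | yes |

Our ingredients have precedents. Boffi and Slotine (2018) and Zhu et al. (2023) relate distributed SGD to descent on a smoothed loss, as Kleinberg et al. (2018) do for serial SGD. Jakovetić et al. (2014) treat an average of local gradients as an inexact oracle in the sense of Devolder et al. (2014). The two-sided estimate in Lemma 1 is familiar from randomized smoothing (Nesterov and Spokoiny, 2017), and Lemma 2 is the textbook computation for a gradient step. Vogels et al. (2022) use a potential that combines averaged and individual errors. What we add is the smoothing of the remainder alone, and weights in the potential that depend on the time left until the next communication.

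### 1.4 Specifics of the Quadratic Case

If $F$ is quadratic, the mean of the gradients $\nabla F(x_t^m)$ equals $\nabla F(\bar x_t)$. Hence $\bar x_t$ performs SGD on $F$ with reduced variance. This is the argument of Woodworth et al. (2020).

The argument extends to general $F$ once the function is allowed to change with $t$. Freeze the deviations $x_t^m-\bar x_t$, and replace $R$ by the average of its translates by these deviations. The mean of the local gradients is exactly the gradient of the new function at $\bar x_t$. Since only $R$ has changed, the change in the objective is proportional to $\varepsilon$.

## 2 Contributions

a) We derive (1) and (2), with smaller constants, from a single recursion. The proof uses no result from the literature on Local SGD.

b) We treat every $\rho\geqslant0$ at once, under a stepsize condition that involves neither $H$ nor $\mu$:

$$\gamma\leqslant\frac1{6L}\qquad\text{and}\qquad\rho\gamma\leqslant\frac1{9L}.\tag{3}$$

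For $\rho\leqslant\frac23$, and in particular for bounded variance, (3) is exactly the hypothesis $\gamma\leqslant\frac1{6L}$ of [SBG]. For large $\rho$, that hypothesis alone does not imply (1) or (2), as Section 4 shows. The proof of Theorem 1 in [SBG] assumes $\gamma\leqslant\frac{\mu}{12\rho L^2}$ in addition, and their proof of Theorem 2 uses $\rho=0$. Condition (3) covers both situations.

**Theorem 1.** Suppose that Assumptions 1–3 hold with $\mu>0$, that $F$ is decomposed as in Statement 1, and that $\gamma$ satisfies (3). Then

$$\mathbb E\|\bar x_T-x_*\|^2\leqslant\Big(1-\frac{3\gamma\mu}2\Big)^TD^2+\frac{\gamma\sigma^2}{\mu M}+\frac{4\varepsilon\gamma^2\sigma^2L(H-1)}{3\mu}.$$

In particular, (1) holds.

**Corollary 1.** For quadratic $F$ we may take $\varepsilon=0$. Then neither the bound nor the admissible stepsizes depend on $H$, even when $\rho>0$.

**Theorem 2.** Suppose that Assumptions 1–3 hold with $\mu=0$, that $F$ is decomposed as in Statement 1, and that $\gamma$ satisfies (3). Then

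$$\mathbb E[F(\hat x_T)]-F(x_*)\leqslant\frac{D^2}{\gamma T}+\frac{3\gamma\sigma^2}{2M}+2\varepsilon\gamma^2\sigma^2L(H-1).$$

In particular, (2) holds.

## 3 Settings

The assumptions are those of [SBG].

**Assumption 1.** The function $F$ is $\mu$-convex and $L$-smooth, where $0\leqslant\mu\leqslant L$ and $L>0$. This means that for all $x,y$,

$$\frac\mu2\|y-x\|^2\leqslant F(y)-F(x)-\langle\nabla F(x),y-x\rangle\leqslant\frac L2\|y-x\|^2.$$

**Assumption 2.** For some $\sigma,\rho\geqslant0$ and all $x$,

$$\mathbb E_{z\sim\mathcal D}\|\nabla F(x,z)-\nabla F(x)\|^2\leqslant\sigma^2+\rho\|\nabla F(x)\|^2.$$

**Assumption 3.** For all $x$, $\ \mathbb E_{z\sim\mathcal D}[\nabla F(x,z)]=\nabla F(x)$.

**Statement 1.** One can write $F=Q+R$, where $Q$ is a convex polynomial of degree at most two, and $R$ is convex and $\varepsilon L$-smooth with $0\leqslant\varepsilon\leqslant1$.

For example, $Q=0$ and $\varepsilon=1$ will do. The theorems apply to every such decomposition. Requiring $\varepsilon\leqslant1$ loses nothing, because convexity of $Q$ makes $R=F-Q$ an $L$-smooth function.

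## 4 Discussion

We show that the second condition in (3) cannot be dropped. Take $d=1$, $x_0=1$, $H=T$, $\gamma\leqslant\frac1{6L}$ and

$$F(x,z)=\tfrac L2\,(1+\sqrt\rho\,z)\,x^2,\qquad z=\pm1\text{ with equal probabilities}.$$

The assumptions hold with $\mu=L$ and $\sigma=\varepsilon=0$, so the right-hand side of (1) is $(1-\gamma L)^T$. The point $\bar x_T$ is the mean of $M$ independent copies of $Y=\prod_{t<T}\big(1-\gamma L(1+\sqrt\rho\,z_t)\big)$. Therefore

$$\mathbb E[\bar x_T^2]\geqslant\frac{\mathbb E[Y^2]}M=\frac1M\big((1-\gamma L)^2+\rho\gamma^2L^2\big)^T.$$

The base of this power exceeds $1-\gamma L$ exactly when $\gamma L(1+\rho)>1$. In that case, whatever $M$ is, (1) fails for large $T$. This happens, for instance, with $\gamma=\frac1{6L}$ and $\rho>5$. So the restriction on $\rho\gamma$ in (3) is optimal within a factor of $9$.

The same example satisfies Assumption 1 with $\mu=0$. Take $M=1$, $\gamma=\frac1{6L}$ and $\rho>11$. Conditioning on all samples but the last gives

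$$\mathbb E[\hat x_T^2]\geqslant\frac{\rho}{36T^2}\Big(\frac{25+\rho}{36}\Big)^{T-1}\longrightarrow\infty,$$

so (2) also needs a restriction that depends on $\rho$.

## References

N. M. Boffi and J.-J. E. Slotine. A continuous-time analysis of distributed stochastic gradient. arXiv:1812.10995, 2018.

O. Devolder, F. Glineur, and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

D. Jakovetić, J. Xavier, and J. M. F. Moura. Fast distributed gradient methods. *IEEE Transactions on Automatic Control*, 59, 2014.

A. Khaled, K. Mishchenko, and P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. *AISTATS*, 2020.

R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: When does SGD escape local minima? *ICML*, 2018.

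Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[SBG] A. Sadchikov, A. Beznosikov, and A. Gasnikov. Enhancing the convergence estimation of Local SGD for quadratic-like functions. Manuscript.

A. Sadchikov, S. Chezhegov, A. Beznosikov, and A. Gasnikov. Local SGD for near-quadratic problems: Improving convergence under unconstrained noise conditions. arXiv:2409.10478, 2024.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. arXiv:2206.03093, 2022.

B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, and N. Srebro. Is Local SGD better than minibatch SGD? *ICML*, 2020.

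T. Zhu, F. He, K. Chen, M. Song, and D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. arXiv:2306.02913, 2023.

## 5 Proofs

### 5.1 Notation

After a translation and the subtraction of a constant, we have $x_*=0$ and $F(0)=0$. By Assumption 1, the function $u(x)=F(x)-\frac\mu2\|x\|^2$ is convex and nonnegative.

**Table 2:** Notation

| Symbol | Meaning |
|---|---|
| $a_t$ | $\mathbb E\lVert\bar x_t\rVert^2$, the error of the average |
| $b_t$ | $\frac1M\sum_m\mathbb E\lVert x_t^m\rVert^2$, the average of the errors |
| $V_t$ | $\frac1M\sum_m\lVert x_t^m-\bar x_t\rVert^2$ |
| $G_t$ | $\frac1M\sum_m\mathbb E\lVert\nabla F(x_t^m)\rVert^2$ |
| $\Delta_t$ | $\mathbb E[u(\bar x_t)]$ |
| $q$ | $1-\frac32\gamma\mu$ |

All these expectations are finite, by induction on $t$. Expanding the squares gives $\mathbb E[V_t]=b_t-a_t$. Thus $b_t\geqslant a_t$, with equality when $H$ divides $t$. Condition (3) gives

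$$2(1+3\rho)\gamma L\leqslant1,\qquad q\geqslant\tfrac12,\qquad2\gamma\varepsilon L<1.\tag{4}$$

### 5.2 Technical lemmas

**Lemma 1.** Let $\delta^m=x_t^m-\bar x_t$ and $f_t(x)=Q(x)+\frac1M\sum_mR(x+\delta^m)$. Then $f_t$ is $\mu$-convex and $L$-smooth, and

$$\nabla f_t(\bar x_t)=\frac1M\sum_m\nabla F(x_t^m),\qquad F\leqslant f_t\leqslant F+\frac{\varepsilon L}2V_t.$$

*Proof.* Since $\nabla Q$ is affine and $\sum_m\delta^m=0$, the function $f_t$ has the same gradient as $\frac1M\sum_mF(\cdot+\delta^m)$, an average of translates of $F$. This gives the convexity, the smoothness and the formula for $\nabla f_t(\bar x_t)$. Next,

$$f_t(x)-F(x)=\frac1M\sum_m\big[R(x+\delta^m)-R(x)-\langle\nabla R(x),\delta^m\rangle\big],$$

and each bracket lies between $0$ and $\frac{\varepsilon L}2\|\delta^m\|^2$. □

**Lemma 2.** If $f$ is $\mu$-convex and $L$-smooth and $f\geqslant F$, then for every $x$,

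$$\|x-\gamma\nabla f(x)\|^2+3\rho\gamma^2\|\nabla f(x)\|^2\leqslant q\|x\|^2-\gamma u(x)+2\gamma f(0).$$

*Proof.* Put $g=\nabla f(x)$. Smoothness gives $0\leqslant f(x-g/L)\leqslant f(x)-\frac1{2L}\|g\|^2$, so $(1+3\rho)\gamma^2\|g\|^2\leqslant\gamma f(x)$ by (4). By $\mu$-convexity, $\langle g,x\rangle\geqslant f(x)-f(0)+\frac\mu2\|x\|^2$. The left-hand side of the claim is therefore

$$\|x\|^2-2\gamma\langle g,x\rangle+(1+3\rho)\gamma^2\|g\|^2\leqslant(1-\gamma\mu)\|x\|^2-\gamma f(x)+2\gamma f(0).$$

Now use $f(x)\geqslant F(x)=u(x)+\frac\mu2\|x\|^2$. □

### 5.3 The recursion

**Lemma 3.** Let $C=\frac3{2M}+2\gamma\varepsilon L(H-1)$. There are numbers $P_t\geqslant a_t$ with $P_0=D^2$ such that

$$P_{t+1}\leqslant qP_t-\gamma\Delta_t+\gamma^2\sigma^2C.\tag{5}$$

*Proof.* Given the samples drawn before time $t$, the errors $\boldsymbol g_t^m-\nabla F(x_t^m)$ are independent and have mean zero. We apply Lemma 2 twice and take a convex combination.

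*The average.* Whether or not the devices communicate, $\bar x_{t+1}=\bar x_t-\frac\gamma M\sum_m\boldsymbol g_t^m$. By Lemma 1 and Assumption 2,

$$a_{t+1}\leqslant\mathbb E\|\bar x_t-\gamma\nabla f_t(\bar x_t)\|^2+\frac{\gamma^2}M(\sigma^2+\rho G_t).$$

Apply Lemma 2 to each realization of $f_t$ and $\bar x_t$, dropping the second term on its left-hand side. Since $2f_t(0)\leqslant\varepsilon LV_t$, we obtain

$$a_{t+1}\leqslant qa_t-\gamma\Delta_t+\gamma\varepsilon L(b_t-a_t)+\frac{\gamma^2}M(\sigma^2+\rho G_t).\tag{6}$$

*The devices.* Averaging cannot increase the mean of the squared norms, so

$$b_{t+1}\leqslant\frac1M\sum_m\mathbb E\|x_t^m-\gamma\nabla F(x_t^m)\|^2+\gamma^2(\sigma^2+\rho G_t).$$

Apply Lemma 2 to $F$ at each $x_t^m$. Since $F(0)=0$ and $\frac1M\sum_mu(x_t^m)\geqslant u(\bar x_t)$, we obtain

$$b_{t+1}\leqslant qb_t-\gamma\Delta_t+\gamma^2(\sigma^2-2\rho G_t).\tag{7}$$

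*The combination.* Let $k_t\in\{0,\dots,H-1\}$ be such that $H$ divides $t+k_t$, and set

$$\theta_t=\Big(1-\frac1{2M}\Big)(1-2\gamma\varepsilon L)^{k_t},\qquad P_t=\theta_ta_t+(1-\theta_t)b_t.$$

Then $0<\theta_t<1$, $P_t\geqslant a_t$ and $P_0=D^2$. Write $\theta=\theta_{t+1}$. Bernoulli's inequality gives

$$\frac1{2M}\leqslant1-\theta\leqslant\frac1{2M}+2\gamma\varepsilon L(H-1).$$

Add (6) and (7) with weights $\theta$ and $1-\theta$. The coefficient of $\gamma^2\rho G_t$ is $\frac\theta M-2(1-\theta)\leqslant0$, and that of $\gamma^2\sigma^2$ is $\frac\theta M+1-\theta\leqslant C$. As $q\geqslant\frac12$, we may replace $\gamma\varepsilon L$ in (6) by $2q\gamma\varepsilon L$. The result is

$$P_{t+1}\leqslant q\big[\,b_t-\theta(1-2\gamma\varepsilon L)(b_t-a_t)\big]-\gamma\Delta_t+\gamma^2\sigma^2C.$$

The square bracket equals $P_t$. Indeed, if $H$ divides $t$, then $a_t=b_t=P_t$. Otherwise $k_t=k_{t+1}+1$, so $\theta(1-2\gamma\varepsilon L)=\theta_t$. □

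### 5.4 Proof of Theorem 1

Drop the term $-\gamma\Delta_t\leqslant0$ from (5) and iterate. Since $1-q=\frac32\gamma\mu$,

$$a_T\leqslant P_T\leqslant q^TD^2+\frac{\gamma^2\sigma^2C}{1-q}=q^TD^2+\frac{\gamma\sigma^2}{\mu M}+\frac{4\varepsilon\gamma^2\sigma^2L(H-1)}{3\mu}.\qquad\square$$

### 5.5 Proof of Theorem 2

Here $q=1$ and $\Delta_t=\mathbb E[F(\bar x_t)]\geqslant0$. Sum (5) over $t=0,\dots,T-1$, and use $\gamma\Delta_T\leqslant\frac{\gamma L}2a_T\leqslant P_T$:

$$\gamma\sum_{t=0}^T\Delta_t\leqslant D^2+T\gamma^2\sigma^2C.$$

By Jensen's inequality,

$$\mathbb E[F(\hat x_T)]\leqslant\frac1T\sum_{t=1}^T\Delta_t\leqslant\frac{D^2}{\gamma T}+\frac{3\gamma\sigma^2}{2M}+2\varepsilon\gamma^2\sigma^2L(H-1).\qquad\square$$
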